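# Lavrentiev regularization of state constraints: a convergence criterion, and a sharp rate for parabolic boundary control without control bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the replacement of a pointwise state constraint $Gu\ge y_c$ by $\varepsilon u+Gu\ge y_c$ in strongly convex linear-quadratic problems, with or without a lower control bound. We give a necessary and sufficient condition on the bounded operator $G$ in $L^2$ for the regularized solutions to converge for all feasible data. We then consider Robin boundary control of the heat equation in a smooth domain, with a state constraint on the boundary and no control constraints. For regular data, and without any assumption on the active set, the control error is $O(\varepsilon|\log\varepsilon|^{1/2})$. An example in the same class of data attains this order.

**Key words.** Lavrentiev regularization, pointwise state constraints, regular Lagrange multipliers, parabolic boundary control, error estimates.

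**AMS subject classifications.** 49K20, 49N10, 49N60, 90C46

**1. Introduction.** Let $G$ be a linear control-to-state operator in $L^2(D)$. Meyer, Rösch and Tröltzsch [13] proposed to replace the state constraint $Gu\ge y_c$ by $\varepsilon u+Gu\ge y_c$, which admits Lagrange multipliers in $L^2(D)$. For compact $G$, they proved that the regularized solutions $u_\varepsilon$ converge strongly to the optimal control $\bar u$ in two situations. In the first, the controls are required to be non-negative [13, Theorem 5.3]. In the second, the controls are free, $\bar u$ is assumed to be bounded from below, and some $\hat u>0$ satisfies $G\hat u\ge\tau>0$ [13, Theorem 6.2].

Convergence was later proved for several particular classes of equations. We refer to Meyer, Prüfert and Tröltzsch [12], Hintermüller, Tröltzsch and Yousept [8] and Tröltzsch and Yousept [17] for elliptic problems, and to Neitzel and Tröltzsch [15], [16] for parabolic ones. Error estimates are due to Cherednichenko and Rösch [4], Cherednichenko, Krumbiegel and Rösch [3] and Hinze and Meyer [9]; see also [15]. With a Slater point and uniformly bounded controls, these arguments give $\|u_\varepsilon-\bar u\|^2\le C\varepsilon$. An abstract version is printed without the square in [11, Lemma 5.1]. It requires control bounds and $G:L^2\to L^\infty$, and neither is available in our model problem.

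We improve the convergence theorem of [13] in two ways.

First, Theorem 5.2 characterizes the bounded operators $G$ for which convergence holds for all feasible data. The criterion involves $G^*$ on non-negative functions only. It is satisfied whenever $(Gv,v)\ge0$ for all $v\ge 0$ and $G\hat u>0$ a.e. for some $\hat u\geq 0$. Neither boundedness of $\bar u$, compactness of $G$, nor invertibility of $\varepsilon+G$ is then needed. For general $G$, the boundedness assumption of [13] cannot be dropped.

Second, we consider the parabolic boundary control example of [13] without its control constraint. For a smooth domain and the regular data specified in Section 2, Theorem 6.6 states that

$$\|u_\varepsilon-\bar u\|\le C\varepsilon|\log\varepsilon|^{1/2}$$

in every space dimension, without any assumption on the active set or the multiplier. The bound is attained, including the logarithm. To our knowledge, no order above $1/2$ was known for this problem. The error estimate does not cover control constraints.

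Several tools come from earlier work. The comparison control $(\varepsilon+G)^{-1}G\bar u$ is taken from the line of work [8], [12], [17]. Lemmas 5.1 and 6.1 follow the patterns of Mosco [14] and Falk [6]. Testing with translates of the solution is a classical way to gain regularity in obstacle problems, see Frehse [7]. For regularity in elliptic state-constrained control, see Casas, Mateos and Vexler [2].

**2. A parabolic model problem.** Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^\infty$-boundary $\Gamma$. Put $\Omega_T=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. For $\kappa>0$ we consider

$$
(PB)\quad\left\{\begin{array}{ll}
\text{minimize}& \frac12\|\alpha y(T)-y_d\|_{L^2(\Omega)}^2+\frac\kappa2\|u\|_{L^2(\Sigma)}^2+\int_\Sigma au\\[2pt]
\text{subject to}& y_t-\Delta y=0\ \text{ in }\Omega_T,\qquad y(0)=0,\\
&\partial_\nu y+\beta y=u\ \text{ on }\Sigma,\\
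& y\ge y_c\ \text{ a.e. on }\Sigma .
\end{array}\right.
$$

In $(PB_\varepsilon)$ the last line is replaced by $\varepsilon u+y\ge y_c$. We write $Gu=y|_\Sigma$ and $Su=\alpha y(T)$, and use the spaces

$$H^{r,s}(\Sigma)=L^2(0,T;H^r(\Gamma))\cap H^s(0,T;L^2(\Gamma)),\qquad Y=H^{1/2,1/4}(\Sigma),\qquad V=H^{1,3/4}(\Sigma).$$

The spaces $H^{r,s}(\Gamma\times\mathbb R)$ and $H^{r,s}(\Omega_T)$ are defined in the same way.

**Assumption (A).** *We have $0\le\beta\in C^\infty(\Gamma)$, $\alpha\in W^{1,\infty}(\Omega)$, $y_d\in H^1(\Omega)$ and $a\in V$. Moreover, $y_c=G\varphi+\psi$ with $\varphi\in V$, where either $\psi=0$, or $\psi\in C^2(\overline\Sigma)$ and $\psi(\cdot,0)<0$.*

In particular, every $C^2$ bound $y_c$ that is strictly satisfied at $t=0$ is allowed.

We use the following standard facts, see [10, Chapter 4]. They hold with continuous dependence on the data, and also for the backward equation.

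**(R)** For Robin data in $L^2(\Sigma)$ and an initial value in $L^2(\Omega)$, the weak solution lies in $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$, and its trace lies in $Y$. For Robin data in $Y$ and an initial value in $H^1(\Omega)$, it lies in $H^{2,1}(\Omega_T)$. Then $y(T)\in H^1(\Omega)$ and $y|_\Sigma\in H^{3/2,3/4}(\Sigma)\subset V$. If $y(0)=0$ and the Robin data are smooth and vanish near $t=0$, then $y$ is smooth.

The function $G^*\mu$ is the trace of the backward solution with Robin data $\mu$ and final value $0$. The function $S^*\xi$ is the trace of the backward solution with Robin data $0$ and final value $\alpha\xi$. Testing the state equation with $y$ gives

$$\int_\Sigma u\,Gu=\tfrac12\|y(T)\|^2_{L^2(\Omega)}+\int_{\Omega_T}|\nabla y|^2+\int_\Sigma\beta y^2\ge0. \tag{2.1}$$

The function $G1$ is smooth for $t>0$, and it is positive there by the maximum principle. Hence $(PB)$ is feasible. Indeed, for $\psi=0$ we may take $u=\varphi$. For $\psi(\cdot,0)<0$ and a large constant $M$, the control $\hat u=\varphi+M$ satisfies

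$$G\hat u-y_c\ge\delta\quad\text{for some constant }\delta>0. \tag{2.2}$$

**3. A general class of problems.** Let $D$ be a $\sigma$-finite measure space. The inner product and norm of $L^2=L^2(D)$ are written $(\cdot,\cdot)$ and $\|\cdot\|$, and $L^2_+$ is the cone of non-negative functions. We fix a bounded linear operator $G$ in $L^2$ and a nonempty closed convex cone $K\subset L^2$, and consider

$$(P)\qquad\text{minimize}\quad f(u)=\tfrac12\|Su-y_d\|_H^2+\tfrac\kappa2\|u\|^2+(a,u)\quad\text{subject to}\quad u\in U,\ \ Gu\ge y_c,$$

$$(P_\varepsilon)\qquad\text{minimize}\quad f(u)\quad\text{subject to}\quad u\in U,\ \ (\varepsilon+G)u\ge y_c.$$

The *data* consist of a bounded operator $S$ from $L^2$ into a Hilbert space $H$, elements $y_d\in H$ and $a,y_c\in L^2$, a number $\kappa>0$, and a closed convex set $U$ with $U+K\subset U$. They are called *feasible* if $(P)$ has a feasible point. The unique solutions of the two problems, when these are feasible, are denoted by $\bar u$ and $u_\varepsilon$.

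The choice $K=L^2$ gives the problems without control constraints, among them $(PB)$. The choice $K=L^2_+$ includes all lower bounds $u\ge u_a$.

Let $\Pi$ be the projection onto $K$. It is nonexpansive and positively homogeneous, and

$$\|\Pi q\|=\max\{(q,d): d\in K,\ \|d\|\le1\}. \tag{3.1}$$

Our criterion consists of two conditions.

**(C1)** If $\mu\in L^2_+$ and $\Pi G^*\mu=0$, then $\mu=0$.

**(C2)** There are $c,\varepsilon_0>0$ such that $\|\Pi(\varepsilon+G^*)\mu\|\ge c\,\varepsilon\|\mu\|$ for all $\mu\in L^2_+$ and $0<\varepsilon\le\varepsilon_0$.

**4. Duality and regular Lagrange multipliers.** For $w\in L^2$ and $\varepsilon>0$, with $\inf\emptyset=\infty$, define

$$\rho_\varepsilon(w)=\inf\{\|d\|: d\in K,\ (\varepsilon+G)d\ge\varepsilon w\},\qquad M_\varepsilon=\{\mu\in L^2_+:\|\Pi(\varepsilon+G^*)\mu\|\le\varepsilon\}.$$

**Lemma 4.1.** *We have $\rho_\varepsilon(w)=\sup_{\mu\in M_\varepsilon}(\mu,w)$.*

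*Proof:* For $r>0$, the set

$$A_r=\{(\varepsilon+G)d-s: d\in K,\ \|d\|\le r,\ s\in L^2_+\}$$

is the sum of a weakly compact convex set and a closed convex set. Hence it is closed and convex. By (3.1), its support function equals $r\|\Pi(\varepsilon+G^*)\mu\|$ for $\mu\ge0$ and $+\infty$ otherwise. Thus $\varepsilon w\in A_r$ if and only if

$$\varepsilon(\mu,w)\le r\|\Pi(\varepsilon+G^*)\mu\|\quad\text{for all }\mu\ge0 .$$

By homogeneity, this means that $(\mu,w)\le r$ on $M_\varepsilon$. ■

Condition (C2) also provides the regular multipliers that motivate the method. This is an instance of the Zowe–Kurcyusz theory [18].

**Theorem 4.2.** *Assume (C2) and $0<\varepsilon\le\varepsilon_0$. For all feasible data, $(P_\varepsilon)$ is solvable, and there is $\mu_\varepsilon\in L^2_+$ with*

$$(\mu_\varepsilon,(\varepsilon+G)u_\varepsilon-y_c)=0,\qquad (f'(u_\varepsilon)-(\varepsilon+G^*)\mu_\varepsilon,\,u-u_\varepsilon)\ge0\quad\forall u\in U.$$

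*Proof:* Lemma 4.1 gives $\rho_\varepsilon(w)\le\|w\|/c$. Since $U+K\subset U$, the convex function

$$j(k)=\inf\{f(u):u\in U,\ (\varepsilon+G)u\ge y_c+k\}$$

is finite on $L^2$ and bounded from above on bounded sets. Hence it has a subgradient $\mu_\varepsilon$ at $0$. For $u\in U$ and $s\ge0$, this yields

$$f(u)\ge f(u_\varepsilon)+(\mu_\varepsilon,(\varepsilon+G)u-y_c-s).$$

Taking $u=u_\varepsilon$ gives $\mu_\varepsilon\ge0$ and complementarity. Taking $s=0$ then gives the variational inequality. ■

**5. Characterization of convergence.** We begin with a sufficient condition for fixed data.

**Lemma 5.1.** *If the data are feasible and $\rho_\varepsilon(-\bar u)\to0$ as $\varepsilon\downarrow0$, then $(P_\varepsilon)$ is feasible for small $\varepsilon$, and $u_\varepsilon\to\bar u$ in $L^2$.*

*Proof:* Choose $d_\varepsilon\in K$ with $d_\varepsilon\to0$ and $(\varepsilon+G)d_\varepsilon\ge-\varepsilon\bar u$. Then $\bar u+d_\varepsilon$ is feasible for $(P_\varepsilon)$, so $\limsup f(u_\varepsilon)\le f(\bar u)$. Hence $u_\varepsilon$ is bounded, and all its weak cluster points are feasible for $(P)$. Optimality of $\bar u$ gives $\liminf(f'(\bar u),u_\varepsilon-\bar u)\ge0$. The claim follows from

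$$\tfrac\kappa2\|u_\varepsilon-\bar u\|^2\le f(u_\varepsilon)-f(\bar u)-(f'(\bar u),u_\varepsilon-\bar u).\qquad ■$$

The lemma contains both convergence theorems of [13]. If $\bar u\ge0$, then $\rho_\varepsilon(-\bar u)=0$. If $K=L^2$, $\hat u\ge0$ and $G\hat u\ge\tau>0$, then $\tau\|\mu\|_{L^1}\le\varepsilon\|\hat u\|$ on $M_\varepsilon$. Hence $\rho_\varepsilon(-\bar u)=O(\varepsilon)$ when $\bar u$ is bounded from below.

**Theorem 5.2.** *For given $G$ and $K$, the following statements are equivalent.*

*(i) For all feasible data, $(P_\varepsilon)$ is feasible for small $\varepsilon$, and $u_\varepsilon\to\bar u$ in $L^2$.*

*(ii) For every $w\in L^2$, $\rho_\varepsilon(w)\to0$ as $\varepsilon\downarrow0$.*

*(iii) Conditions (C1) and (C2) hold.*

*Proof:* Lemma 5.1 shows that (ii) implies (i). Conversely, given $w$, take $U=-w+K$, $y_c=-Gw$ and $f(u)=\frac12\|u+w\|^2$ up to a constant. Then $\bar u=-w$ and $\|u_\varepsilon-\bar u\|=\rho_\varepsilon(w)$. So (i) implies (ii).

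Assume (iii), and let $\varepsilon_n\downarrow0$ and $\mu_n\in M_{\varepsilon_n}$. For large $n$, (C2) gives $\|\mu_n\|\le1/c$, and hence $\|\Pi G^*\mu_n\|\le\varepsilon_n(1+1/c)$. By (3.1), the map $\mu\mapsto\|\Pi G^*\mu\|$ is weakly lower semicontinuous. Every weak cluster point of $\mu_n$ therefore vanishes by (C1). Thus $\mu_n\rightharpoonup0$, and Lemma 4.1 gives (ii).

Assume (ii). If (C1) fails for some $\mu$ with $\|\mu\|=1$, then $\mu\in M_\varepsilon$ for all $\varepsilon$. So $\rho_\varepsilon(\mu)\ge1$, a contradiction. If (C2) fails, there are $\varepsilon_n\to0$ and $\mu_n\in M_{\varepsilon_n}$ with $\|\mu_n\|=n$. But for every $w$,

$$|(\mu_n,w)|\le\max\{\rho_{\varepsilon_n}(w),\rho_{\varepsilon_n}(-w)\}\to0,$$

which contradicts the uniform boundedness principle. ■

**Corollary 5.3.** *Suppose that $K\supset L^2_+$ and that $(Gv,v)\ge0$ for all $v\ge0$. Then convergence for all feasible data is equivalent to (C1). This condition holds if $G\hat u>0$ a.e. for some $\hat u\in K$.*

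*Proof:* For $\mu\ge0$, (3.1) gives

$$\varepsilon\|\mu\|^2\le((\varepsilon+G^*)\mu,\mu)\le\|\Pi(\varepsilon+G^*)\mu\|\,\|\mu\|,$$

which is (C2). If also $\mu\ne0$, then $0<(\mu,G\hat u)\le\|\Pi G^*\mu\|\,\|\hat u\|$, which is (C1). ■

The inequality $(Gv,v)\ge0$ for $v\ge0$ holds for every positive semidefinite operator and for every operator that preserves non-negativity. In particular, the corollary applies to $(PB)$ with arbitrary feasible $L^2$-data.

**6. The order of convergence without control constraints.** From now on $U=K=L^2$.

**6.1. A general error estimate.** Suppose that $(Gv,v)\ge0$ for all $v\in L^2$. Then $\varepsilon+G$ is invertible, and $\|(\varepsilon+G)v\|^2\ge\varepsilon^2\|v\|^2+\|Gv\|^2$. Hence the operators

$$J_\varepsilon=(\varepsilon+G)^{-1}G,\qquad I-J_\varepsilon=\varepsilon(\varepsilon+G)^{-1}$$

have norm at most $1$. Since $(I-J_\varepsilon)G=\varepsilon J_\varepsilon$, we obtain

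$$\|\bar u-J_\varepsilon\bar u\|\le\|\bar u-Gv\|+\varepsilon\|v\|\qquad\forall v\in L^2. \tag{6.1}$$

**Lemma 6.1.** *Let $G$ be positive semidefinite and the data feasible. There is $C=C(\kappa,\|S\|)$ such that, for all $m\in L^2_+$,*

$$\|u_\varepsilon-\bar u\|\le C\Big(\|\bar u-J_\varepsilon\bar u\|+\|f'(\bar u)-G^*m\|+\varepsilon\|m\|+(m,G\bar u-y_c)^{1/2}\Big).$$

*Proof:* The control $J_\varepsilon\bar u$ is feasible for $(P_\varepsilon)$. With $e=u_\varepsilon-J_\varepsilon\bar u$ we therefore have $(f'(u_\varepsilon),e)\le0$, and

$$\kappa\|e\|^2\le-(f'(J_\varepsilon\bar u),e)=(f'(\bar u)-f'(J_\varepsilon\bar u),e)-(f'(\bar u)-G^*m,e)-(m,Ge).$$

Moreover,

$$Ge=(\varepsilon+G)u_\varepsilon-G\bar u-\varepsilon e\ge y_c-G\bar u-\varepsilon e .$$

Thus $-(m,Ge)\le(m,G\bar u-y_c)+\varepsilon\|m\|\|e\|$. Young's inequality and the triangle inequality finish the proof. ■

The function $m$ need not be an exact multiplier. We will construct a suitable one for $(PB)$.

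**6.2. Estimates for the heat equation.** Let $D=\Sigma$ and assume (A). Constants may depend on the data, but not on $\varepsilon$ or on the parameters $h$ and $\gamma$ below.

Unless stated otherwise, functions on $\Sigma$ are extended by zero to $\Gamma\times\mathbb R$. Put $\tau_hv=v(\cdot,\cdot-h)$ and

$$R_hv=\frac1h\int_0^h\tau_sv\,ds,\qquad R_h^*v=\frac1h\int_0^h\tau_{-s}v\,ds.$$

After restriction to $\Sigma$, these are mutually adjoint operators in $L^2(\Sigma)$. The state equation is causal and autonomous, so on $\Sigma$, for $h>0$,

$$G\tau_h=\tau_hG,\qquad G^*R_h^*=R_h^*G^*.$$

We measure regularity by

$$[v]=\sup_{h>0}h^{-1/2}\|\tau_hv-v\|_{L^2(\Gamma\times\mathbb R)},\qquad \|v\|_Z=\|v\|+\|\nabla_\Gamma v\|+[v].$$

**Lemma 6.2.** *The following estimates hold.*

*(a) $\|v\|_Z\le C\|v\|_V$, and $\|v\|_Y^2+\|v\|^2_{H^{1/4}(\mathbb R;L^2(\Gamma))}\le C\|v\|\,\|v\|_Z$.*

*(b) For $0<h\le\frac12$, and likewise with $R_h^*$ in place of $R_h$,*

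$$\|v-R_hv\|\le h^{1/2}\|v\|_Z,\qquad\|R_hv\|_{H^{1,1/2}(\Gamma\times\mathbb R)}\le C|\log h|^{1/2}\|v\|_Z.$$

*(c) $|(b,\tau_hv-v)|\le Ch\|b\|_V\|v\|_Z$ for all $h>0$.*

*Proof:* The first estimate in (a) holds because elements of $H^{3/4}(0,T;L^2(\Gamma))$ are bounded in time and have $L^2$-modulus of continuity $O(h^{3/4})$ inside $(0,T)$.

Let $\mathcal Fv$ be the Fourier transform in time. Taking $h=1/r$ in the definition of $[v]$ gives

$$\int_{r\le|\xi|\le2r}\|\mathcal Fv(\xi)\|^2_{L^2(\Gamma)}\,d\xi\le C[v]^2/r\qquad(r>0). \tag{6.2}$$

Dyadic summation yields

$$\int|\xi|^{1/2}\|\mathcal Fv\|_{L^2(\Gamma)}^2\,d\xi\le Cr^{1/2}\|v\|^2+Cr^{-1/2}[v]^2.$$

Minimizing over $r$ and interpolating on $\Gamma$ completes (a).

The first estimate in (b) is immediate. The symbol of $R_h$ is bounded by $\min\{1,2/|h\xi|\}$. So the second estimate follows from (6.2) and

$$\sum_{j\ge0}\min\{1,(2^jh)^{-2}\}\le C|\log h|.$$

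For (c), let $\tilde b\in H^{3/4}(\mathbb R;L^2(\Gamma))$ be an extension of $b$ with norm at most $C\|b\|_V$. By Plancherel's theorem, the integral of $\tilde b\,(\tau_hv-v)$ over $\Gamma\times\mathbb R$ is bounded by $Ch\|\tilde b\|_{H^{3/4}}\|v\|_{H^{1/4}}$. It differs from $(b,\tau_hv-v)$ by the integral over $\Gamma\times(T,T+h)$, which is bounded by $h\sup_t\|\tilde b(t)\|_{L^2(\Gamma)}[v]$. Now use (a). ■

The next lemma is essentially known, see Brown [1] and Costabel [5]. We prove it in the form needed here. Let $\mathcal H$ be the space of all $v\in H^{1,1/2}(\Gamma\times\mathbb R)$ that vanish for $t<0$.

**Lemma 6.3.** *For $u\in L^2(\Sigma)$ there is $v\in\mathcal H$ with $v|_\Sigma=Gu$ and $\|v\|_{\mathcal H}\le C\|u\|$. Conversely, for $v\in\mathcal H$ there is exactly one $u\in L^2(\Sigma)$ with $Gu=v|_\Sigma$. This control and its state $y$ satisfy*

$$\|u\|\le C\|v\|_{\mathcal H},\qquad\|y\|_{L^2(0,T;H^1(\Omega))}\le C\|v\|_{H^{1,1/4}(\Gamma\times\mathbb R)}.$$

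*The same statements hold for $G^*$ after reversal of time.*

*Proof:* Solve the heat equation on $(0,\infty)$ with zero initial value and with Robin or Dirichlet data in $C_c^\infty(\Gamma\times(0,\infty))$. The Laplace transforms at $\operatorname{Re}\zeta=1$ satisfy $\zeta\tilde y=\Delta\tilde y$ and $\tilde u=\partial_\nu\tilde y+\beta\tilde y$. Put

$$s=|\zeta|^{1/2}\geq1,\qquad E=\|\nabla\tilde y\|^2_{L^2(\Omega)}+s^2\|\tilde y\|_{L^2(\Omega)}^2,$$

and let $|\cdot|_\Gamma$ be the norm of $L^2(\Gamma)$.

Green's formula, with $\operatorname{Re}\zeta>0$ and $\beta\ge0$, gives $E\le C|\tilde u|_\Gamma|\tilde y|_\Gamma$. The trace inequality gives $s|\tilde y|_\Gamma^2\le CE$. Hence $s|\tilde y|_\Gamma\le C|\tilde u|_\Gamma$.

Next multiply $\Delta\tilde y$ by the complex conjugate of $\nu\cdot\nabla\tilde y$, with $\nu$ extended smoothly to $\overline\Omega$, and integrate. The resulting Rellich identity gives

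$$\Big|\,|\partial_\nu\tilde y|_\Gamma^2-|\nabla_\Gamma\tilde y|_\Gamma^2\Big|\le C\big(\|\nabla\tilde y\|_{L^2(\Omega)}+\|\Delta\tilde y\|_{L^2(\Omega)}\big)\|\nabla\tilde y\|_{L^2(\Omega)}\le CsE\le Cs|\tilde u|_\Gamma|\tilde y|_\Gamma.$$

Therefore $|\tilde u|_\Gamma$ is equivalent to $|\nabla_\Gamma\tilde y|_\Gamma+s|\tilde y|_\Gamma$, uniformly in $\zeta$. It also follows that

$$E\le C\big(|\nabla_\Gamma\tilde y|^2_\Gamma+s|\tilde y|_\Gamma^2\big).$$

Plancherel's theorem gives the asserted estimates with the weight $e^{-t}$. A smooth cut-off beyond $T$ removes the weight.

The general case follows because $C_c^\infty(\Gamma\times(0,\infty))$ is dense in $L^2(\Gamma\times(0,\infty))$ and in $\mathcal H$. Finally, $Gu=0$ implies $y=0$ by (2.1), and hence $u=0$. ■

Restricting one variable in the Slobodeckij seminorm of $v$ to negative times, we obtain

$$\|t^{-1/2}Gu\|\le C\|u\|. \tag{6.3}$$

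In particular, no $\hat u\in L^2(\Sigma)$ satisfies $G\hat u\ge\tau>0$. Thus [13, Theorem 6.2] does not apply to $(PB)$.

The following estimate allows us to move tangential derivatives past $G$.

**Lemma 6.4.** *Let $w\in V$ and $\mu\in L^2(0,T;H^1(\Gamma))$ with $\|G^*\mu\|_Z<\infty$. Then*

$$|(\nabla_\Gamma\mu,\nabla_\Gamma Gw)-(\nabla_\Gamma G^*\mu,\nabla_\Gamma w)|\le C\|G^*\mu\|_Z\|w\|_Y.$$

*Proof:* Smooth functions vanishing near $t=0$ are dense in $H^{1,1/4}(\Sigma)$. By Lemma 6.3, both sides are continuous in $w$ with respect to this norm. So we may assume that $w$ is such a function. Its state $y$ is then smooth.

Let $q$ be the backward solution with $q|_\Sigma=G^*\mu$. We apply Lemma 6.3 to $G^*R_h^*\mu=R_h^*G^*\mu$, use Lemma 6.2(a), and let $h\downarrow0$. This gives

$$\|q\|_{L^2(0,T;H^1(\Omega))}\le C\|G^*\mu\|_Z. \tag{6.4}$$

Extend $\nu$ and $\beta$ smoothly to $\overline\Omega$, and put

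$$B=\nu\cdot\nabla+\beta,\qquad X_i=\partial_i-\nu_i\,\nu\cdot\nabla,\qquad L=\sum_{i=1}^NX_i^2.$$

The fields $X_i$ are tangent to $\Gamma$, and $L$ restricts to the Laplace–Beltrami operator $\Delta_\Gamma$. The function $Ly$ vanishes at $t=0$ and satisfies

$$(\partial_t-\Delta)Ly=[L,\Delta]y\ \text{ in }\Omega_T,\qquad BLy=\Delta_\Gamma w+[B,L]y\ \text{ on }\Sigma.$$

Testing the equation for $q$ with $Ly$ yields

$$(\mu,\Delta_\Gamma Gw)-(G^*\mu,\Delta_\Gamma w)=\int_{\Omega_T}q\,[L,\Delta]y+\int_\Sigma q\,[B,L]y.$$

For a differential operator $P$ we have

$$[X_i^2,P]=2X_i[X_i,P]-[X_i,[X_i,P]],$$

and the orders of $[X_i,P]$ and $[X_i,[X_i,P]]$ do not exceed that of $P$. We use this with $P=\Delta$ and $P=B$, and move the outer $X_i$ onto $q$. No boundary terms arise, since $X_i$ is tangential. Using the trace theorem for $y$ and $\nabla y$, we bound the right-hand side by

$$C\big(\|q\|_{L^2(0,T;H^1(\Omega))}+\|q\|_{L^2(0,T;H^1(\Gamma))}\big)\|y\|_{L^2(0,T;H^2(\Omega))}.$$

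The claim follows from (6.4) and (R). ■

**6.3. Approximate multipliers.** We now construct the function $m$ for Lemma 6.1 by averaging the multipliers of a penalized problem in time.

**Lemma 6.5.** *Under (A), $\|\bar u\|_Z<\infty$. For every $0<h\le\frac12$ there is $m_h\in L^2_+$ with*

$$\|m_h\|\le C|\log h|^{1/2},\qquad\|f'(\bar u)-G^*m_h\|\le Ch^{1/2},\qquad(m_h,G\bar u-y_c)\le Ch.$$

*Proof: Step 1. Penalization.* Write $v_-=\max\{-v,0\}$. For $\gamma\ge1$, let $u=u^\gamma$ minimize

$$f(u)+\tfrac\gamma2\|(Gu-y_c)_-\|^2 .$$

The minimal value is at most $f(\bar u)$. Hence $u^\gamma$ is bounded in $L^2$, and its weak cluster points as $\gamma\to\infty$ are feasible. As in Lemma 5.1, $u^\gamma\to\bar u$ strongly.

We suppress the index $\gamma$ and put

$$w=u-\varphi,\qquad z=Gu-y_c=Gw-\psi,\qquad\mu=\gamma z_-,\qquad p=G^*\mu.$$

The optimality condition reads

$$p=f'(u)=\kappa w+b,\qquad b=\kappa\varphi+a+S^*(Su-y_d).$$

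The first part of (R) shows that $u\in Y$. The second part, applied forward and then backward in time, gives $\|b\|_V\le C(1+\|w\|_Y)$. By Lemma 6.3, $z\in H^{1,1/2}(\Sigma)$, and truncation preserves this space. Thus $\mu\in H^{1,1/2}(\Sigma)\subset Y$, so that $p\in V$ and $w\in V$.

Consequently $\omega=\|w\|_Z$ is finite. Since $\|w\|\le C$, Lemma 6.2(a) gives

$$\|w\|_Y\le C\omega^{1/2},\qquad\|b\|_V\le C(1+\omega^{1/2}),\qquad\|p\|_Z\le C(1+\omega). \tag{6.5}$$

If $\psi\neq0$, then (2.2) and $(\mu,z)\le0$ yield

$$\delta\|\mu\|_{L^1}\le(\mu,G\hat u-y_c-z)=(p,\hat u-u)\le C.$$

Moreover, $\psi-\tau_h\psi\le Ch$ on $\Sigma$, because $\psi$ is Lipschitz and $\psi(\cdot,0)\le0$. In both cases of (A) we therefore have

$$(\mu,\psi-\tau_h\psi)\le Ch\quad(h>0),\qquad|(\mu,\Delta_\Gamma\psi)|\le C. \tag{6.6}$$

*Step 2. Shifts in time.* We have

$$(\mu,\tau_hz)\ge-\gamma(z_-,\tau_hz_-)\ge-\gamma\|z_-\|^2=(\mu,z).$$

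Since $G$ commutes with $\tau_h$,

$$(\mu,\tau_hz-z)=(\kappa w+b,\tau_hw-w)+(\mu,\psi-\tau_h\psi).$$

Also $2(w,w-\tau_hw)=\|\tau_hw-w\|^2_{L^2(\Gamma\times\mathbb R)}$. Lemma 6.2(c), (6.5) and (6.6) now give, for all $h>0$,

$$\frac\kappa2\|\tau_hw-w\|^2_{L^2(\Gamma\times\mathbb R)}+(\mu,\tau_hz-z)\le Ch(1+\omega^{3/2}). \tag{6.7}$$

Both terms on the left are non-negative. In particular, $[w]^2\le C(1+\omega^{3/2})$.

*Step 3. Tangential derivatives.* Almost everywhere, $\nabla_\Gamma\mu\cdot\nabla_\Gamma z=-\gamma|\nabla_\Gamma z_-|^2\le0$. By (6.6),

$$(\nabla_\Gamma\mu,\nabla_\Gamma Gw)\le(\nabla_\Gamma\mu,\nabla_\Gamma\psi)=-(\mu,\Delta_\Gamma\psi)\le C.$$

Lemma 6.4 and (6.5) imply

$$\kappa\|\nabla_\Gamma w\|^2=(\nabla_\Gamma p,\nabla_\Gamma w)-(\nabla_\Gamma b,\nabla_\Gamma w)\le C+C\|p\|_Z\|w\|_Y+\|b\|_V\,\omega\le C(1+\omega^{3/2}).$$

Together with Step 2, this gives $\omega^2\le C(1+\omega^{3/2})$. Thus $\omega$ is bounded independently of $\gamma$. From (6.5), (6.7) and $(\mu,z)\le0$ we conclude that

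$$\|u\|_Z+\|p\|_Z\le C,\qquad(\mu,\tau_hz)\le Ch\quad(h>0). \tag{6.8}$$

*Step 4. The limit $\gamma\to\infty$.* By lower semicontinuity, $\|\bar u\|_Z+\|f'(\bar u)\|_Z\le C$. Fix $0<h\le\frac12$ and put $m^\gamma=R_h^*\mu\ge0$. Then $G^*m^\gamma=R_h^*p$ on $\Sigma$. Lemmas 6.2(b) and 6.3 and (6.8) give

$$\|m^\gamma\|\le C|\log h|^{1/2},\qquad\|f'(u^\gamma)-G^*m^\gamma\|\le Ch^{1/2},\qquad(m^\gamma,Gu^\gamma-y_c)=(\mu,R_hz)\le Ch.$$

Since $u^\gamma\to\bar u$ strongly, any weak cluster point $m_h$ of $m^\gamma$ has the required properties. ■

**Theorem 6.6.** *Under Assumption (A), the solutions of $(PB_\varepsilon)$ and $(PB)$ satisfy*

$$\|u_\varepsilon-\bar u\|_{L^2(\Sigma)}+\|y_\varepsilon-\bar y\|_{W(0,T)}\le C\varepsilon|\log\varepsilon|^{1/2}\qquad\text{for }0<\varepsilon\le\tfrac12.$$

*Proof:* By (2.1), $G$ is positive semidefinite. Put $h=\varepsilon^2$. Lemmas 6.2(b), 6.3 and 6.5 show that $R_h\bar u=Gv$ on $\Sigma$, where $\|v\|\le C|\log\varepsilon|^{1/2}$ and $\|\bar u-Gv\|\le C\varepsilon$. Hence (6.1) gives

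$$\|\bar u-J_\varepsilon\bar u\|\le C\varepsilon|\log\varepsilon|^{1/2}. \tag{6.9}$$

Lemma 6.1 with $m=m_h$ proves the estimate for the controls. The estimate for the states follows from (R). ■

**7. Test examples.** We close with three examples that can be analyzed by hand.

**7.1. Example 1.** This example shows that a Slater function alone does not ensure convergence. Let $D=(0,1)$ and $K=L^2$. Choose disjoint intervals $E_n\subset D$ of length $16^{-n}$, $n\ge1$, and put $e_n=4^n\chi_{E_n}$. The operator

$$Gu=(u,1)\,1-\sum_{n\ge1}2^{-n}(u,e_n)e_n$$

is compact and self-adjoint, and $G1\ge\frac12$. However, $\|e_n\|=1$ and $\|(2^{-n}+G)e_n\|=4^{-n}$, so (C2) fails. By Theorem 5.2, convergence fails for some feasible data. Thus [13, Theorem 6.2] becomes false if the lower bound on $\bar u$ is removed.

**7.2. Example 2.** We show that the order in Theorem 6.6 is attained, for every admissible $\Omega$ and $\beta$. Take

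$$\alpha=0,\qquad y_d=0,\qquad\kappa=1,\qquad a=G^*1-1,\qquad y_c=G1.$$

Assumption (A) holds with $\varphi=1$ and $\psi=0$. Up to a constant,

$$f(u)=\tfrac12\|u-1\|^2+(1,Gu),$$

so $\bar u=1$. Put $\ell=|\log\varepsilon|^{1/2}$, $e=u_\varepsilon-1$ and

$$z=(\varepsilon+G)u_\varepsilon-G1=\varepsilon+(\varepsilon+G)e\ge0.$$

We have $f(u_\varepsilon)\le f(J_\varepsilon1)$ and $(\varepsilon+G)J_\varepsilon1=G1$. With Theorem 6.6 and (6.9), this gives

$$\|z\|_{L^1}\le\tfrac12\|J_\varepsilon1-1\|^2+\varepsilon(1,u_\varepsilon-J_\varepsilon1)\le C\varepsilon^2\ell^2.$$

We test $z$ with $m(x,t)=(t+\sqrt\varepsilon)^{-1}$. For small $\varepsilon$,

$$(m,1)\ge c\ell^2,\qquad\|m\|_{L^\infty}\le\varepsilon^{-1/2},\qquad\|m\|\le C\varepsilon^{-1/4},\qquad\|t^{1/2}m\|\le C\ell.$$

By (6.3), $|(m,Ge)|\le C\ell\|e\|$. Hence

$$c\,\varepsilon\ell^2\le\varepsilon(m,1)=(m,z)-\varepsilon(m,e)-(m,Ge)\le C\varepsilon^{3/2}\ell^2+C(\varepsilon^{3/4}+\ell)\|e\|.$$

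It follows that, for some $c'>0$ and all small $\varepsilon$,

$$\|u_\varepsilon-\bar u\|\ge c'\varepsilon|\log\varepsilon|^{1/2}.$$

**7.3. Example 3.** The exponent $1$ is also optimal among smooth bounds that are strictly satisfied at $t=0$. Let $\theta=\theta(t)\in[0,1]$ be smooth, equal to $0$ near $t=0$ and equal to $1$ on $[T/2,T]$. Let $\mu=\mu(t)\ge0$ be smooth, nonzero and supported in $[T/2,T]$. Take

$$y_c=\theta\,G1-(1-\theta),\qquad f(u)=\tfrac12\|u-1\|^2+(\mu,Gu).$$

Assumption (A) holds with $\varphi=0$, and $\bar u=1$. From $G(J_\varepsilon1-1)=-\varepsilon J_\varepsilon1$ and (6.9) we obtain, for small $\varepsilon$,

$$\|f'(1)\|\,\|u_\varepsilon-1\|\ge f(1)-f(u_\varepsilon)\ge f(1)-f(J_\varepsilon1)=\varepsilon(\mu,J_\varepsilon1)-\tfrac12\|J_\varepsilon1-1\|^2\ge c\varepsilon.$$

We do not know whether the logarithm in Theorem 6.6 is needed for this smaller class of bounds.
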